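# STABLE SOLVABILITY AND INF-COMPACTNESS: A CONVERSE TO EVSTIGNEEV'S EXISTENCE THEOREM

Claude

*Autonomous unpublished manuscript*

We consider stochastic optimization with finitely many stages, increasing information and a Polish space of decisions. The cost is measurable, and its expectation is assumed well defined, never $-\infty$, and finite for some program. We show that the minimum is attained after every bounded random perturbation continuous in the decisions if and only if the cost can be replaced, without changing the expected cost of any program, by one that is bounded below and has compact level sets. In this sense Evstigneev's existence theorem cannot be improved. Four examples mark the limits of the result.

**1.1.** Fix a probability space $(\Omega,\mathcal F,P)$, σ-algebras $\mathcal F_1\subset\dots\subset\mathcal F_n\subset\mathcal F_{n+1}=\mathcal F$ and a nonempty Polish space $X$. A *program* is a sequence $\xi=(\xi_1,\dots,\xi_n)$ of mappings $\Omega\to X$ with $\xi_t$ measurable for $\mathcal F_t$. Given $\varphi:X^n\times\Omega\to(-\infty,+\infty]$, we write $\varphi(\xi)$ for $\varphi(\xi(\omega),\omega)$ and study the problem

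(I) Minimize $\Phi(\xi)=E\varphi(\xi)$ over all programs $\xi$.

Evstigneev [7], extending the convex theory of Rockafellar and Wets [19], proved that a feasible problem (I) can be solved by dynamic programming if $\varphi$ has an integrable lower bound and compact level sets. Compactness was later replaced by conditions on directions of recession, by Pennanen and Perkkiö [14] for convex costs and by Pennanen, Perkkiö and Rásonyi [16] for nonconvex ones. For convex costs the lower bound was also relaxed [15]. All these results require $\varphi$ to be lower semicontinuous in the decisions.

How far can this go? Evstigneev's hypotheses survive the addition of a bounded continuous term to $\varphi$. We prove that every existence theorem whose hypotheses have this feature follows from his, applied to another integrand with the same functional $\Phi$. No semicontinuity, coercivity or uniform lower bound is assumed of $\varphi$, and the probability space is arbitrary. In particular, the noncoercive problems that satisfy the basic recession condition of [16] can all be rewritten with compact level sets. Hypotheses that such a term can destroy, like convexity or constancy along lines, lie outside this statement.

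The nearest earlier results are of two kinds. Theorems of James's type [9], [13] deduce compactness from the attainment of perturbed extrema. For risk measures, attainment is also tied to continuity along monotone sequences ([11]; see [6] for functionals on spaces of continuous functions). These theorems concern the level sets of a functional and do not produce an integrand. Representation theorems [5], [10] do produce semicontinuous integrands, but for functionals of a single decision, which can be altered on any event. With several stages this locality is lost. One may add to $\varphi$ a term depending on $x_1,\dots,x_t$ and having mean zero given $\mathcal F_t$, however irregular it is, and the task is to make the integrand inf-compact in all scenarios at once. A converse of another sort, concerning the Bellman equations of a given convex integrand, appears in [14].

Our tools are Simons' inequality, monotone approximation of affine functions on a compact convex set, and the Bellman recursion. The recursion serves to turn inequalities between expected costs into pointwise inequalities.

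**1.2.** Denote by $\mathfrak B$ the class of functions $\varphi$ such that

(i) $\varphi$ is $\mathcal B_{X^n}\times\mathcal F$-measurable;

(ii) $\varphi(x,\omega)\ge q(\omega)$ for some integrable $q$;

(iii) $\{x\in X^n:\varphi(x,\omega)\le c\}$ is compact for all real $c$ and all $\omega$.

The existence theorem [7, Theorems 1 and 2] states that the minimum in (I) is attained if $\varphi\in\mathfrak B$ and $\Phi\not\equiv+\infty$.

ASSUMPTIONS. By a *cost* we mean a function $\varphi$ satisfying (i) and the following two conditions:

(A) $E\varphi(\xi)^-<\infty$ for each program $\xi$;

(B) $E\varphi(\xi^*)<\infty$ for some program $\xi^*$.

Condition (A) says only that $\Phi$ is well defined and does not take the value $-\infty$. The infimum in (I) is denoted by $V(\varphi)$.

Two costs $\varphi,\tilde\varphi$ are *equivalent* if $E\varphi(\xi)=E\tilde\varphi(\xi)$ for every program $\xi$. A *perturbation* is a bounded function $g:X^n\times\Omega\to\mathbb R$ that is continuous in $x$ and $\mathcal F$-measurable in $\omega$. A cost $\varphi$ is *stably solvable* if, for every perturbation $g$, problem (I) with the cost $\varphi+g$ has an optimal program.

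THEOREM 1. *For any cost $\varphi$ the following conditions are equivalent.*

(a) *$\varphi$ is stably solvable.*

(b) *$V(\varphi)>-\infty$, and $V(\varphi+g_k)\to V(\varphi+g)$ whenever uniformly bounded perturbations $g_k$ increase pointwise to a function $g$.*

(c) *$\varphi$ is equivalent to some $\tilde\varphi\in\mathfrak B$.*

*If they hold, then for any $\varepsilon>0$ one can take $\tilde\varphi\ge V(\varphi)-\varepsilon$ in* (c).

Thus, for every cost that cannot be brought into the class $\mathfrak B$, some perturbed problem has no solution.

For $X=\mathbb R^d$, let $\varphi^\infty(x,\omega)=\liminf_{\lambda\downarrow0,\,x'\to x}\lambda\varphi(x'/\lambda,\omega)$ be the horizon function. The first corollary concerns the recession condition of [16], an abstract form of the absence of arbitrage.

COROLLARY 1. *Let $X=\mathbb R^d$, and let the cost $\varphi$ satisfy* (ii) *and be lower semicontinuous in $x$. Suppose that every program with $\varphi^\infty(\xi)\le0$ a.s. vanishes a.s. Then $\varphi$ is equivalent to a member of $\mathfrak B$.*

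The more general Theorem 7 of [16], which allows directions of constancy, is reduced to this case in [16] itself by imposing orthogonality constraints.

COROLLARY 2. *Let $\varphi$ be stably solvable. Let $h$ be either a stably solvable cost or a function satisfying* (i), (ii) *and lower semicontinuous in $x$. If $\varphi+h$ satisfies* (B), *then it is stably solvable.*

Even for two scenarios, Theorem 1 gives a statement that is not evident.

COROLLARY 3. *Let $X$ be compact, and let $u,v$ be real Borel functions on $X^2$ such that $u(x,y)+v(x,z)$ is lower semicontinuous on $X^3$. Then there is a real function $w$ for which both $u(x,y)+w(x)$ and $v(x,z)-w(x)$ are lower semicontinuous.*

The next theorem rules out several natural refinements of Theorem 1.

THEOREM 2. (a) *There is a stably solvable cost with $n=2$, $X=[0,1]$ and $0\le\varphi\le1$ such that every equivalent $\tilde\varphi\in\mathfrak B$ takes the value $+\infty$ for almost every $\omega$, and none satisfies $\tilde\varphi\ge V(\varphi)$.*

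(b) *There is a stably solvable convex cost with $n=2$, $X=\mathbb R$ and two scenarios that is not equivalent to any convex member of $\mathfrak B$.*

(c) *There is a cost with $n=3$ and compact $X$ that is not stably solvable, although the minimum is attained after every perturbation of the form $\sum_t g_t(x_t,\omega)$, each $g_t$ being a perturbation.*

(d) *If the σ-algebras are not required to increase, a stably solvable cost need not be equivalent to a member of $\mathfrak B$. This happens already for $n=2$, compact $X$ and four scenarios.*

By (b), the passage from the convex integrands of [19] to the general ones of [7] is needed in Theorem 1 even when the original problem is convex.

**2.1.** In this section we transfer problem (I) to a compact convex set of measures and prove four lemmas. The construction uses iterated conditional distributions (compare [8], [17]) and the strategic measures of dynamic programming (see [21]).

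Fix a cost $\varphi$. It is measurable for the product of $\mathcal B_{X^n}$ and a σ-algebra generated by countably many events. Let $\theta_{n+1}:\Omega\to S_{n+1}=\{0,1\}^{\mathbb N}$ be the sequence of their indicators. Then $\varphi(x,\omega)=f(x,\theta_{n+1}(\omega))$ with $f$ Borel.

For $t=n,\dots,1$, let $S_t$ be the compact metrizable space of probability measures on $S_{t+1}$, and let $\theta_t:\Omega\to S_t$ be a conditional distribution of $\theta_{t+1}$ given $\mathcal F_t$. It exists on any probability space, because $S_{t+1}$ is compact metrizable. Let $s_0$ be the distribution of $\theta_1$.

Embed $X$ as a dense $G_\delta$ subset of a compact metric space $\bar X$. Put
$$H_t=S_1\times X\times S_2\times\dots\times X\times S_t ,$$
with points $h_t=(s_1,x_1,\dots,x_{t-1},s_t)$, and define $\bar H_t$ in the same way with $\bar X$ in place of $X$. Set
$$K=\bar H_{n+1},\qquad N=K\setminus H_{n+1}.$$
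Then $K$ is compact metrizable and $N$ is σ-compact. A function of some of the coordinates will also be regarded as a function of all of them. Given a program $\xi$, we write $u[\xi]$ for the result of substituting $s_i=\theta_i$, $x_i=\xi_i$ in $u$. Thus $f[\xi]=\varphi(\xi)$.

For a universally measurable function $u$ on $H_{t+1}$ or $\bar H_{t+1}$, put
$$Q_tu(h_t,x_t)=\int u(h_t,x_t,s)\,s_t(ds)\qquad(1\le t\le n).$$
The integral is taken to be $+\infty$ when that of $u^+$ is infinite. The operator $Q_t$ maps $C(\bar H_{t+1})$ into $C(\bar H_t\times\bar X)$. For $u\ge0$,
$$E(u[\xi]\mid\mathcal F_t)=(Q_tu)[\xi]\quad\text{a.s.}\tag{1}$$
For Borel $u$ this follows from the definition of $\theta_t$. In general, enclose $u$ between Borel functions $u'\le u\le u''$ with $u'[\xi]=u''[\xi]$ a.s. Here and below, a universally measurable function of an $\mathcal F_t$-measurable mapping is replaced by an $\mathcal F_t$-measurable version. By subtraction, (1) also holds when one of $u[\xi]^+$, $u[\xi]^-$ is integrable.

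Write $\mu(u)=\int u\,d\mu$. Let $\mathcal R$ be the set of probability measures $\mu$ on $K$ under which $s_1$ has distribution $s_0$ and
$$\mu(u)=\mu(Q_tu),\qquad u\in C(\bar H_{t+1}),\quad t=1,\dots,n.\tag{2}$$
Condition (2) means that $s_t$ is the conditional distribution of $s_{t+1}$ given $(h_t,x_t)$. The set $\mathcal R$ is convex and weak\* compact. By (1), it contains the distribution $\mu_\xi$ of $(\theta_1,\xi_1,\dots,\xi_n,\theta_{n+1})$ for every program $\xi$.

The first lemma is the familiar fact that a randomized strategy is a mixture of pure ones [2].

LEMMA 1. *Let $\mu\in\mathcal R$ and $\mu(N)=0$. If $u:K\to(-\infty,+\infty]$ is universally measurable and bounded below, then $\mu(u)\ge\inf_\xi\mu_\xi(u)$.*

PROOF. Regard $\mu$ as a measure on $H_{n+1}$, and let $\pi_t(h_t,dx)$ be the conditional distribution of $x_t$ given $h_t$. Choose Borel mappings $a_t:H_t\times[0,1]\to X$ such that $a_t(h_t,\cdot)$ carries Lebesgue measure to $\pi_t(h_t,\cdot)$. For $z\in[0,1]^n$ define a program recursively by
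$$\xi^z_t=a_t(\theta_1,\xi_1^z,\dots,\theta_t,z_t).$$
Under $P\times dz$, the sequence $(\theta_1,\xi_1^z,\dots,\theta_{n+1})$ has the same initial and successive conditional distributions as $\mu$. Hence $\mu=\int\mu_{\xi^z}\,dz$. Take a Borel function $u'\ge u$ with $\mu(u')=\mu(u)$. Then
$$\mu(u)=\int\mu_{\xi^z}(u')\,dz\ge\inf_\xi\mu_\xi(u).\qquad∎$$

**2.2.** The next two lemmas replace a cost by its optimal value plus the sum of the losses incurred at the separate stages. This identity underlies the martingale penalties of [4] and [20]. We need it both for continuous functions and for the cost $\varphi$, which has no regularity or lower bound.

LEMMA 2. *If $u\in C(K)$ and $\mu(u)\ge0$ for all $\mu\in\mathcal R$, then there is a nonnegative $u^*\in C(K)$ with $\mu(u^*)=\mu(u)$ for all $\mu\in\mathcal R$.*

PROOF. Put $v_{n+1}=u$ and $v_t(h_t)=\min_{x\in\bar X}Q_tv_{t+1}(h_t,x)$. These functions are continuous. Let
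$$c=\int v_1\,ds_0,\qquad u^*=c+\sum_{t=1}^n(Q_tv_{t+1}-v_t).$$
By (2), $\mu(u^*)=\mu(u)$ on $\mathcal R$. Each term of the sum is nonnegative, so it remains to check that $c\ge0$.

Fix $\delta>0$ and a dense sequence in $X$. Choose $\xi_1,\dots,\xi_n$ successively, taking for $\xi_t$ the first member of the sequence that makes the $t$-th term less than $\delta$. This defines a program, and $0\le\mu_\xi(u^*)\le c+n\delta$. ∎

LEMMA 3. *Suppose that $m=V(\varphi)>-\infty$. There is a universally measurable $r:K\to[m,+\infty]$ such that $r=+\infty$ on $N$ and $\mu_\xi(r)=\Phi(\xi)$ for every program $\xi$.*

PROOF. Define functions with values in $[-\infty,+\infty]$, $\psi_t$ on $H_t$ and $\varphi_t$ on $H_t\times X$, by
$$\psi_{n+1}=f,\qquad\varphi_t=Q_t\psi_{t+1},\qquad\psi_t(h_t)=\inf_{x\in X}\varphi_t(h_t,x).$$
A function is called lower semianalytic if its strict lower level sets are analytic. This property is preserved by partial infima and by integration against Borel kernels, with our convention on integrals [3, Propositions 7.47, 7.48]. So all $\varphi_t,\psi_t$ are lower semianalytic, and hence universally measurable. Put
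$$r=m+\sum_{t=1}^n(\varphi_t-\psi_t)$$
at the points of $H_{n+1}$ where these $2n$ functions are all finite, and $r=+\infty$ elsewhere on $K$.

*Step 1.* We prove the following by induction from $t+1$ to $t$.

(∗) If $\xi$ is a program and $b$ is a finite $\mathcal F_t$-measurable random variable with $\psi_t[\xi]<b$ a.s., then some program $\zeta$ satisfies $\zeta_i=\xi_i$ for $i<t$ and $E(\varphi(\zeta)\mid\mathcal F_t)\le b$ a.s.

For $t=n+1$ take $\zeta=\xi$. Let $t\le n$. The set $\{(h_t,c,x):\varphi_t(h_t,x)<c\}$ is analytic. By the Jankov–von Neumann theorem [3, Proposition 7.49], there is a universally measurable $a(h_t,c)$ with $\varphi_t(h_t,a(h_t,c))<c$ whenever $\psi_t(h_t)<c$. Replacing $\xi_t$ by $a(h_t[\xi],b)$, we obtain a program $\eta$ with $\varphi_t[\eta]<b$ a.s.

In particular $(Q_t\psi_{t+1}^+)[\eta]<\infty$ a.s., so $\psi_{t+1}[\eta]<\infty$ a.s. by (1). Put $u_j=\max(\psi_{t+1},-j)+1/j$. By monotone convergence, $(Q_tu_j)[\eta]\downarrow\varphi_t[\eta]$ a.s. Hence there is a partition of $\Omega$ into sets $\Gamma_j\in\mathcal F_t$ with $(Q_tu_j)[\eta]\le b$ a.s. on $\Gamma_j$.

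Let $b'=u_j[\eta]$ on $\Gamma_j$. Then $b'$ is a.s. finite and exceeds $\psi_{t+1}[\eta]$. The induction hypothesis gives a program $\zeta$ that agrees with $\eta$ up to time $t$ and satisfies $E(\varphi(\zeta)\mid\mathcal F_{t+1})\le b'$. Condition this inequality on $\mathcal F_t$, separately on each $\Gamma_j$, as (A) permits. By (1) we obtain (∗).

*Step 2.* Let $\Phi(\xi)<\infty$. Backward induction and (1) give
$$\psi_t[\xi]\le\varphi_t[\xi]\le E(\varphi(\xi)\mid\mathcal F_t)\quad\text{a.s.}$$
Apply (∗) with $b=\max(\psi_t[\xi],-j)+1/j$. It yields $m\le Eb$. Letting $j\to\infty$, we find
$$m\le E\psi_t[\xi]\le E\varphi_t[\xi]\le\Phi(\xi).\tag{3}$$
So all these variables are integrable, and $\mu_\xi(r)<\infty$. Since $\psi_1[\xi]=\psi_1(\theta_1)$ does not depend on $\xi$, (3) and (B) also give $E\psi_1(\theta_1)=m$.

*Step 3.* Let $\mu_\xi(r)<\infty$. Then $\varphi_t[\xi]$ and $\psi_t[\xi]$ are a.s. finite for $t\le n$, and the differences $d_t=\varphi_t[\xi]-\psi_t[\xi]$ are integrable. If $\psi_{t+1}[\xi]^-$ is integrable, then by (1)
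$$\psi_t[\xi]=E(\psi_{t+1}[\xi]\mid\mathcal F_t)-d_t .$$
Hence $\psi_t[\xi]^-$ is integrable and $E\psi_{t+1}[\xi]=E\psi_t[\xi]+Ed_t$. Condition (A) starts this induction at $t=n$. Summing, we get
$$\Phi(\xi)=m+\sum_tEd_t=\mu_\xi(r).$$
Finally, if $\mu_\xi(r)=\infty$, then $\Phi(\xi)=\infty$ by Step 2. ∎

**2.3.** The last lemma constructs the perturbations for which the minimum is not attained. It is the monotone case of Simons' inequality [22]. We include the proof, which follows Oja [12].

LEMMA 4. *Let real functions $F_k$ on a nonempty set increase to $F$, with $F_1$ bounded below and $F-F_1$ bounded. If $a=\sup_k\inf F_k<\inf F$, then there are $k_1<k_2<\cdots$ such that $T=\sum_{i\ge1}2^{-i}F_{k_i}$ does not attain its infimum.*

PROOF. Take $\delta>0$ with $a+2\delta<\inf F$. Put $T_0=0$. Having defined $T_j=\sum_{i\le j}2^{-i}F_{k_i}$, let
$$a_j=\sup_k\inf(T_j+2^{-j}F_k),$$
and choose $k_{j+1}$, larger than the preceding indices, so that
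$$\inf(T_j+2^{-j}F_{k_{j+1}})\ge a_j-4^{-j}\delta .$$
For $l>j$ we have $T\le T_j+2^{-j}F_{k_l}+2^{-l}\sup(F-F_1)$. Hence $\inf T\le a_j$. From $2T_{j+1}=T_j+(T_j+2^{-j}F_{k_{j+1}})$ it follows that
$$2\inf T_{j+1}\ge\inf T_j+\inf T-4^{-j}\delta.$$
So the numbers $D_j=2^j(\inf T-\inf T_j)$ satisfy $D_{j+1}\le D_j+2^{-j}\delta$. As $D_0=\inf T\le a_0=a$, all of them are at most $a+2\delta$.

If $T$ attained its infimum at $z$, we would have
$$F_{k_{j+1}}(z)\le2^j\bigl(T(z)-T_j(z)\bigr)\le D_j\le a+2\delta$$
for all $j$. Then $F(z)\le a+2\delta<\inf F$, which is impossible. ∎

**3.1.** We now prove the results stated in 1.2. Throughout this subsection $\varphi$ satisfies condition (b) of Theorem 1. With $m$ and $r$ as in Lemma 3, put
$$L(\mu)=\mu(r),\qquad\mathcal M=\{u\in C(K):\mu(u)<L(\mu)\text{ for all }\mu\in\mathcal R\}.$$
The function $L:\mathcal R\to[m,+\infty]$ is affine. It satisfies $L(\mu_\xi)=\Phi(\xi)$, and $L(\mu)=+\infty$ if $\mu(N)>0$.

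LEMMA 5. *For every $\mu\in\mathcal R$, $L(\mu)=\sup_{u\in\mathcal M}\mu(u)$. In particular, $L$ is lower semicontinuous.*

PROOF. Fix $\mu_0\in\mathcal R$ and a real $c<L(\mu_0)$. Approximate $r-m$ from below by a simple function and use the inner regularity of $\mu_0$. This gives $\delta>0$ and a function
$$v=m+\sum_{i=1}^l c_i1_{C_i},\qquad c_i\ge0,\quad C_i\subset K\text{ compact},$$
such that $v\le r$ everywhere and $\mu_0(v)>c+2\delta$. Being bounded and upper semicontinuous, $v$ is the limit of a decreasing sequence $u_k\in C(K)$.

The functions
$$g_k(x,\omega)=-u_k(\theta_1(\omega),x_1,\dots,x_n,\theta_{n+1}(\omega))$$
are uniformly bounded perturbations. They increase to a function $g$ with
$$V(\varphi+g)=\inf_\xi\mu_\xi(r-v)\ge0.$$
By (b), there is a $k$ such that $\mu_\xi(r-u_k)\ge-\delta$ for all programs $\xi$. Then $L(\mu)\ge\mu(u_k)-\delta$ for all $\mu\in\mathcal R$: this follows from Lemma 1 if $\mu(N)=0$, and is trivial otherwise. Thus $u=u_k-2\delta$ belongs to $\mathcal M$, and $\mu_0(u)\ge\mu_0(v)-2\delta>c$. ∎

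The next argument is the one used for Mokobodzki's approximation theorem (see [1, §I.1]).

LEMMA 6. *For any $u_1,u_2\in\mathcal M$ there is $u\in\mathcal M$ such that $\mu(u)\ge\max(\mu(u_1),\mu(u_2))$ for all $\mu\in\mathcal R$.*

PROOF. Work in $C(K)^*\times\mathbb R$, with the weak\* topology on the first factor. The set $G=\{(\mu,c):\mu\in\mathcal R,\ c\ge L(\mu)\}$ is convex, closed by Lemma 5, and nonempty by (B). The convex hull $D$ of the two compact convex sets $\{(\mu,\mu(u_i)):\mu\in\mathcal R\}$ is compact. It does not meet $G$, because
$$L(\lambda\mu_1+(1-\lambda)\mu_2)=\lambda L(\mu_1)+(1-\lambda)L(\mu_2)>\lambda\mu_1(u_1)+(1-\lambda)\mu_2(u_2).$$
By the separation theorem, there are $v\in C(K)$ and real $\beta,\gamma$ such that $\beta c-\mu(v)>\gamma$ on $G$ and $\beta c-\mu(v)<\gamma$ on $D$. Comparing the points $(\mu,L(\mu))$ and $(\mu,\mu(u_1))$ for $\mu=\mu_{\xi^*}$, we see that $\beta>0$. The function $u=(v+\gamma)/\beta$ has the required properties. ∎

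**3.2.** PROOF OF THEOREM 1. Suppose (c) holds, and let $g$ be a perturbation. Then $\tilde\varphi+g$ belongs to $\mathfrak B$ and is equivalent to $\varphi+g$. So Evstigneev's theorem gives (a).

Suppose (a) holds. Taking $g=0$ and using (A), we get $V(\varphi)>-\infty$. Let $g_k\uparrow g$ be as in (b). If $\lim V(\varphi+g_k)<V(\varphi+g)$, apply Lemma 4 to $F_k(\xi)=\Phi(\xi)+Eg_k(\xi)$ on the set of programs with $\Phi(\xi)<\infty$. It produces a perturbation $\sum_i2^{-i}g_{k_i}$ for which no optimal program exists. This contradiction proves (b).

Suppose (b) holds, and fix $\varepsilon>0$. Since $C(K)$ is separable, there is a sequence $p_1,p_2,\dots$ dense in $\mathcal M$. By Lemma 5, $L(\mu)=\sup_k\mu(p_k)$. Write $N=\bigcup_kN_k$ with compact sets $N_1\subset N_2\subset\cdots$. Starting from the constant $f_0=m-\varepsilon\in\mathcal M$, we construct functions $f_k\in\mathcal M$ such that
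$$f_k\ge f_{k-1}+1_{N_k}\ \text{ on }K,\qquad\mu(f_k)\ge\mu(p_k)\ \text{ for }\mu\in\mathcal R.\tag{4}$$

Let $f_{k-1}$ be given. Take continuous functions $w_j\downarrow1_{N_k}$. The sets
$$\{\mu\in\mathcal R:L(\mu)>\mu(f_{k-1}+w_j)\},\qquad j=1,2,\dots,$$
increase with $j$ and are open in $\mathcal R$ by Lemma 5. They cover $\mathcal R$, since for each $\mu$ either $L(\mu)=\infty$ or $\mu(w_j)\to\mu(N_k)=0$. By compactness, one of them equals $\mathcal R$. For that $j$ we have $f_{k-1}+w_j\in\mathcal M$.

Apply Lemma 6 to $f_{k-1}+w_j$ and $p_k$, obtaining $u\in\mathcal M$. The function $u-f_{k-1}-w_j$ has a nonnegative integral with respect to every $\mu\in\mathcal R$. Using Lemma 2, put
$$f_k=f_{k-1}+w_j+(u-f_{k-1}-w_j)^* .$$
Then $\mu(f_k)=\mu(u)$ on $\mathcal R$. So $f_k\in\mathcal M$, and (4) holds.

The limit $\tilde f=\lim f_k$ is lower semicontinuous on $K$. By (4), it is at least $m-\varepsilon$ everywhere and equals $+\infty$ on $N$. By monotone convergence, $\mu(\tilde f)=L(\mu)$ on $\mathcal R$. Define
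$$\tilde\varphi(x,\omega)=\tilde f(\theta_1(\omega),x_1,\dots,x_n,\theta_{n+1}(\omega)).$$
For each $\omega$, the level sets of the right-hand side are closed in $\bar X^n$ and contained in $X^n$. Hence they are compact, and $\tilde\varphi\in\mathfrak B$. Finally, $E\tilde\varphi(\xi)=\mu_\xi(\tilde f)=\Phi(\xi)$ for every program $\xi$. This proves (c) and the last assertion. ∎

PROOF OF THE COROLLARIES. Under the hypotheses of Corollary 1, an optimal program exists by [16, Theorem 4 and Lemma 5]. (The σ-algebras are assumed complete there, but completion changes programs only on null sets.) For any perturbation $g$ we have $(\varphi+g)^\infty=\varphi^\infty$, so $\varphi+g$ satisfies the same hypotheses. Thus $\varphi$ is stably solvable, and Theorem 1 applies.

In Corollary 2, replace $\varphi$, and in the first case also $h$, by an equivalent member of $\mathfrak B$. The sum then belongs to $\mathfrak B$.

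For Corollary 3, take two equally likely scenarios, $\mathcal F_1$ trivial and $\mathcal F_2=\mathcal F$, with cost $u$ in the first scenario and $v$ in the second. Programs are points of $X^3$, and $\Phi$ is lower semicontinuous on this compact space. So the cost is stably solvable. Theorem 1 gives lower semicontinuous $\tilde u,\tilde v$ with
$$\tilde u(x,y)+\tilde v(x,z)=u(x,y)+v(x,z).$$
They are finite, and $\tilde u(x,y)-u(x,y)=v(x,z)-\tilde v(x,z)$ depends on $x$ alone. This difference is $w(x)$. ∎

**3.3.** PROOF OF THEOREM 2. (a) Let $\Omega=[0,1)$ with Lebesgue measure, let $\mathcal F_1$ be trivial, and let $\mathcal F_2=\mathcal F$ be the Borel σ-algebra. Let $\chi$ be the indicator of a 1-periodic Borel set such that both the set and its complement meet every interval in positive measure. Put
$$\varphi(x,y,\omega)=|y-\chi(x+\omega)|.$$
Then $V(\varphi)=0$.

Choose continuous 1-periodic functions $\chi_k$ with $\int_0^1|\chi_k-\chi|\le2^{-k}$. Then $\chi_k\to\chi$ a.e., and $W=\sum_k|\chi_{k+1}-\chi_k|$ has a finite integral $c$ over a period. With $e_k=|y-\chi_k(x+\omega)|$, consider
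$$e_1-c+\sum_{k\ge1}\Bigl(e_{k+1}-e_k+|\chi_{k+1}-\chi_k|(x+\omega)\Bigr).$$
The terms of the series are continuous and nonnegative, so this function belongs to $\mathfrak B$. For each $x$ and almost all $\omega$, it equals $\varphi(x,y,\omega)+W(x+\omega)-c$ for all $y$. It is therefore equivalent to $\varphi$, and $\varphi$ is stably solvable.

Now let $\tilde\varphi\in\mathfrak B$ be any equivalent cost. Comparing the programs $(x,1_\Gamma)$, $\Gamma\in\mathcal F$, with $(x,0)$, we find that for each $x$
$$\tilde\varphi(x,1,\omega)-\tilde\varphi(x,0,\omega)=1-2\chi(x+\omega)\quad\text{a.s.},$$
both terms on the left being a.s. finite. By Fubini's theorem, for almost every $\omega$ this difference takes both values $\pm1$ in every interval of $x$. The lower semicontinuous functions $\tilde\varphi(\cdot,0,\omega)$ and $\tilde\varphi(\cdot,1,\omega)$, viewed as mappings into $(-\infty,+\infty]$, have a dense $G_\delta$ set of common points of continuity. At each such point one of them must be infinite.

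Suppose that $\tilde\varphi\ge0$. Each program $(x,\chi(x+\cdot))$ has expected cost zero. So for almost every $\omega$ we have $\tilde\varphi(x,\chi(x+\omega),\omega)=0$ for almost all $x$. Then $\tilde\varphi(\cdot,0,\omega)$ vanishes on a dense set, and hence everywhere, by lower semicontinuity. This contradicts $E\tilde\varphi(x,0,\cdot)=\int_0^1\chi>0$.

(b) Take two equally likely scenarios, $\mathcal F_1$ trivial and $\mathcal F_2=\mathcal F$. Put
$$\varphi(x,y,1)=|y-x|,\qquad\varphi(x,y,2)=|y-x|+|y|.$$
As in the proof of Corollary 3, the equivalent costs are the pairs
$$|y-x|+w(x),\qquad|y-x|+|y|-w(x).$$
The choice $w(x)=|x|/2$ gives a member of $\mathfrak B$, so $\varphi$ is stably solvable.

Suppose that both functions of a pair are convex. Restricting the first to the line $y=x$ shows that $w$ is convex. Restricting the second to the line $y=x+c$ shows that $w$ is concave on $(-c,\infty)$, for every $c$. So $w$ is affine. But then the first function has an unbounded level set on the line $y=x$.

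(c) Let $\Omega$ carry independent symmetric signs $\alpha_k,\beta_k$, $k\ge1$. Let $\mathcal F_1$ be trivial, $\mathcal F_2=\mathcal F_3=\mathcal F$ and $X=[-1,1]$. Put
$$\varphi(1/k,\alpha_k(\omega),\beta_k(\omega),\omega)=1/k,\qquad\varphi(0,y,z,\omega)=1+2yz\quad(y,z=\pm1),$$
and $\varphi=+\infty$ elsewhere. Up to null sets, the programs of finite cost are $\xi^{(k)}=(1/k,\alpha_k,\beta_k)$ and those with $\xi_1=0$, $|\xi_2|=|\xi_3|=1$. After the perturbation $g=-2yz$, their expected costs are $1/k$ and $1$ respectively. So the infimum $0$ is not attained.

Now let $g=g_1(x,\omega)+g_2(y,\omega)+g_3(z,\omega)$. Since $\alpha_k,\beta_k\to0$ weakly in $L^2$, the perturbed expected cost of $\xi^{(k)}$ tends to
$$\gamma=Eg_1(0)+\tfrac12E\bigl(g_2(1)+g_2(-1)+g_3(1)+g_3(-1)\bigr).$$
The perturbed expected costs of the constant programs $(0,1,-1)$ and $(0,-1,1)$ have average $\gamma-1$. Among programs with $\xi_1=0$ there is a best one, obtained by choosing the best of the four pairs $(y,z)$ for each $\omega$. Its expected cost is at most $\gamma-1$, so only finitely many $\xi^{(k)}$ can improve on it. Hence the minimum is attained.

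(d) This example adapts the correlations of Popescu and Rohrlich [18]. Let $\omega=(i,j)$ be uniform on $\{0,1\}^2$, with $\mathcal F_1=\sigma(i)$, $\mathcal F_2=\sigma(j)$ and $X=[-1,1]$. Put
$$\varphi(x,y,\omega)=\begin{cases}\frac12\bigl(1-(-1)^{ij}\operatorname{sign}(xy)\bigr),&|x|=|y|>0,\\[2pt] \frac14,&x=y=0,\\[2pt] +\infty,&|x|\ne|y|.\end{cases}$$
A program is a point $(a_0,a_1,b_0,b_1)\in X^4$. The functional $\Phi$ is finite exactly on the closed set where the four coordinates have the same modulus, and $\Phi(0)=1/4$. Away from the origin, $\Phi$ is locally constant on this set. It is at least $1/4$ there, because the product of the four numbers $(-1)^{ij}\operatorname{sign}(a_ib_j)$ is $-1$. So $\Phi$ is lower semicontinuous on $X^4$, and $\varphi$ is stably solvable.

Suppose that $\tilde\varphi\in\mathfrak B$ is equivalent to $\varphi$, and fix $\delta\in(0,1]$. For signs $\alpha,\beta$, the difference $\tilde\varphi-\varphi$ at $(\alpha\delta,\beta\delta,(i,j))$ is finite, so it can be written as
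$$\Delta_{ij}(\alpha,\beta)=c_{ij}+p_{ij}\alpha+q_{ij}\beta+d_{ij}\alpha\beta .$$
Equivalence gives $\sum_{i,j}\Delta_{ij}(\alpha_i,\beta_j)=0$ for all signs $\alpha_0,\alpha_1,\beta_0,\beta_1$. Therefore all $d_{ij}$ vanish and $\sum c_{ij}=0$.

At the two opposite pairs with $\alpha\beta=(-1)^{ij}$ we have $\varphi=0$, so the average of $\tilde\varphi$ over them is $c_{ij}$. Consequently there are points $z^\delta_\omega\in\{-\delta,\delta\}^2$ with $\sum_\omega\tilde\varphi(z_\omega^\delta,\omega)\le0$. Letting $\delta\to0$ and using lower semicontinuity, we get $E\tilde\varphi(0,0,\cdot)\le0$. This contradicts $\Phi(0)=1/4$. ∎
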